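# Fisher Information of Scale at Finite Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruckdeschel and Rieder (2010) characterized the distributions whose variational Fisher information of scale is finite. We embed their supremum in a family $\mathcal I_r$, $r\ge0$, and evaluate it exactly for every distribution and every continuous one-parameter group of transformations. Their theorem is the scale case at $r=0$. The family also decides local asymptotic normality (LAN) when the information is infinite. A model generated by a Lie group, commutative or not, is LAN under some matrix norming iff $\mathcal I_{2r}/\mathcal I_r\to1$ as $r\downarrow0$, uniformly over directions. In the scale model the rate then solves $nr^2\mathcal I_r=1$, near-maximizers of the supremum are efficient scores, and a one-step M-estimate attains the bound. The density may be nowhere differentiable.

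## 1. Motivation and Definition

Let $F$ be a distribution on $\mathbb R$ and let $\int\phi\,dF=0$. Under regularity conditions, the M-estimate of scale that solves $\sum_i\phi(x_i/S_n)=0$ has asymptotic variance $\int\phi^2dF/(\int x\phi'\,dF)^2$ at $F$. Ruckdeschel and Rieder (2010) therefore define

$$
\mathcal I_{\rm s1}(F)=\sup_{\phi\in\mathcal C_{\rm c1}}\frac{(\int x\phi'\,dF)^2}{\int\phi^2\,dF}
=\sup_{\phi\in\mathcal C_{\rm c1}}\int(2x\phi'-\phi^2)\,dF. \tag{1}
$$

Here $\mathcal C_{\rm c1}$ consists of the $C^1$ functions with compactly supported derivative, and $0/0:=0$ throughout. The second form follows by optimizing over multiples of $\phi$.

Their Theorem 2.2 says that (1) is finite iff $F$ has a density $f$ off zero, $xf(x)$ is absolutely continuous, and $\int([xf]'/f)^2f\,dx<\infty$. This integral is then the value of (1). Finiteness corresponds to LAN at rate $\sqrt n$.

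The value $\infty$, however, is shared by very different models, such as those generated by discrete, uniform and triangular laws. To separate them, we allow $F$ to be perturbed in (1) at a price proportional to squared Hellinger distance. For square roots $u,w$ of densities, this leads to the elementary identity

$$
\min_w\{qw^2+\varepsilon^{-1}(w-u)^2\}=\frac{q}{1+\varepsilon q}\,u^2\qquad(\varepsilon>0,\ 1+\varepsilon q>0). \tag{2}
$$

The construction is not confined to scale. A *flow* is a continuous action $(T_t)_{t\in\mathbb R}$ of $\mathbb R$ on a separable metric space $\mathcal X$. For a Borel probability $F$, let $F_t$ be its image under $T_t$. A *test function* is a bounded continuous $\phi$ for which $D\phi(x)=\frac d{dt}\phi(T_tx)|_{t=0}$ exists and is bounded and continuous. The *scale flow* is $T_tx=e^tx$ on $\mathbb R$. There $D\phi=x\phi'$, and $F_t$ has scale $e^t$.

**Definition 1.1.** Put $Q_\phi=2D\phi-\phi^2$. The Fisher information of $F$ at resolution $r\ge0$ is

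$$
\mathcal I_r(F)=\sup_\phi\int\frac{Q_\phi}{1+r^2Q_\phi/4}\,dF, \tag{3}
$$

where $\phi$ ranges over the *$r$-admissible* test functions, those with $\inf_x(1+r^2Q_\phi(x)/4)>0$.

The variational approach goes back to Huber (1981, Def. 4.1, Thm. 4.2) for location. Ruckdeschel (2010) extends the finiteness criterion to smooth group-type models on $\mathbb R^k$. Marques and San Martin (1992) study Fisher information and $L_2$-differentiability under Lie group actions. These results concern finite information. A different regularization, by Gaussian convolution, is used for finite-sample location estimation by Gupta et al. (2022).

Normal limits with infinite information are known for densities with prescribed singularities; see Woodroofe (1972), Ibragimov and Has'minskii (1981), and Smith (1985). In Smith's examples, different parameters require different rates. For one real parameter, the link between regular variation of the Hellinger distance and stable, in particular Gaussian, limit experiments belongs to the theory of Strasser (1985) and Janssen et al. (1985). We claim no priority for that link. Our uniformity over directions is the analogue of the condition of Hahn and Klass (1980) for the matrix-normed central limit theorem.

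To our knowledge, the new results are the evaluation of (3), the necessary and sufficient condition for matrix-normed LAN under arbitrary Lie groups, and the variational construction of rates and efficient scores. The evaluation adapts the variational formula of Donsker and Varadhan (1975) for reversible Markov kernels to a setting without an invariant measure. The passage from square roots of measures to likelihood expansions, and the discretized one-step construction, are Le Cam's methods (Le Cam, 1986).

## 2. Main Results

**Proposition 2.1.** *$\mathcal I_r$ is convex and weakly lower semicontinuous in $F$. Moreover, $0\le\mathcal I_r\le4/r^2$ and $\mathcal I_r\uparrow\mathcal I_0$ as $r\downarrow0$. For a smooth flow on a manifold, the supremum (3) may be restricted to $C_c^\infty$. In particular, $\mathcal I_0=\mathcal I_{\rm s1}$ for the scale flow.*

Write

$$
\rho(t)=\int\sqrt{dF\,dF_t},\qquad H^2(t)=\int(\sqrt{dF_t}-\sqrt{dF})^2=2-2\rho(t).
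$$

The function $\rho$ is even, measurable and positive definite. By the theorem of F. Riesz and Crum (Crum, 1956), a measurable positive definite function on $\mathbb R$ is the sum of a continuous positive definite function and a positive definite function that vanishes almost everywhere. With Bochner's theorem, this gives a unique decomposition

$$
\rho(t)=\int e^{it\xi}\mu(d\xi)+\rho_0(t),\qquad \rho_0=0\text{ a.e.},\qquad|\rho_0|\le s:=1-\mu(\mathbb R), \tag{4}
$$

where $\mu$ is a symmetric nonnegative measure.

**Theorem 2.2.** *For every flow, every distribution $F$ and every $r>0$,*

$$
\mathcal I_r(F)=\frac2{r^2}\int_0^\infty H^2(rt)\,e^{-t}\,dt
=\int\frac{4\xi^2}{1+r^2\xi^2}\,\mu(d\xi)+\frac{4s}{r^2}. \tag{5}
$$

*For the scale flow, $s$ is the mass of the Lebesgue singular part of $F$ on $\mathbb R\setminus\{0\}$. If $f$ is the density of the absolutely continuous part and $u_\pm(y)=\sqrt{e^yf(\pm e^y)}$, then*

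$$
\mu=F(\{0\})\,\delta_0+(|\hat u_+|^2+|\hat u_-|^2)\,d\xi,
$$

*where the hat denotes the unitary Fourier transform.*

Let $W^{\alpha,2}$ denote the $L_2$-Sobolev space of order $\alpha$ on $\mathbb R$.

**Corollary 2.3.**

a) *For every flow, $r^2\mathcal I_r/4\to s$ as $r\downarrow0$, and*
$$
\tfrac1{10}\,r^2\mathcal I_r\le\sup_{|t|\le r}H^2(t)\le\tfrac54\,r^2\mathcal I_r\qquad(r>0).
$$

b) *For the scale flow and $0<\alpha<1$, the integral $\int_0^\infty r^{1-2\alpha}\mathcal I_r\,dr$ is finite iff $s=0$ and $u_\pm\in W^{\alpha,2}$. It then equals $\frac{2\pi}{\sin\pi\alpha}\int|\xi|^{2\alpha}d\mu$.*

c) *For the scale flow, $\mathcal I_0<\infty$ iff $s=0$ and $u_\pm\in W^{1,2}$. Then $\mathcal I_0=4\|u_+'\|_2^2+4\|u_-'\|_2^2$.*

Part c) is the theorem of Ruckdeschel and Rieder in logarithmic coordinates.

Now let a Lie group of dimension $d\ge1$ act continuously on $\mathcal X$, and identify its Lie algebra with $\mathbb R^d$. Let $F_X$ be the image of $F$ under $\exp X$, and let $H(X)$ be its Hellinger distance from $F$. Write $\mathcal I_r(F;X)$ for the information (3) along the flow $\exp(tX)$.

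The model is *LAN with norming $A_n$* if the $A_n$ are invertible matrices tending to $0$ and, whenever $h_n\to h$,

$$
\log\frac{dF^n_{A_nh_n}}{dF^n}=h^\top\Delta_n-\tfrac12|h|^2+o_{F^n}(1),\qquad\Delta_n\Rightarrow N(0,I_d), \tag{6}
$$

for some statistics $\Delta_n$. By invariance, this property transfers to every other member of the model.

**Theorem 2.4.** *For any distribution $F$, the following are equivalent.*

i) *The model is LAN with some norming.*

ii) *$\mathcal I_{2r}(F;X)/\mathcal I_r(F;X)\to1$ as $r\downarrow0$, uniformly in $|X|=1$.*

iii) *$H(2X)/H(X)\to2$ as $X\to0$, $X\ne0$.*

*In that case, the normings are exactly the invertible $A_n\to0$ such that*

$$
n\,\mathcal I_1(F;A_nh)\to|h|^2\qquad\text{for all }h\in\mathbb R^d. \tag{7}
$$

*Every norming satisfies $\|A_n\|=O(n^{-1/2})$ and $\|A_n^{-1}\|=n^{1/2+o(1)}$.*

Neither domination nor commutativity is assumed. The theorem covers, for example, the affine group of $\mathbb R^k$ and its Lie subgroups, acting on an arbitrary distribution.

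## 3. Consequences for the Scale Model

For one parameter, two values of the information decide LAN, even if the distribution changes with the sample size.

**Theorem 3.1.** *Let $P_n$ be arbitrary distributions on $\mathbb R$, with images $P_{n,t}$ under the scale flow, and let $r_n>0$. The following are equivalent.*

i) *$nr_n^2\,\mathcal I_{r_n}(P_n)\to1$ and $nr_n^2\,\mathcal I_{2r_n}(P_n)\to1$.*

ii) *There are $\phi_n\in C_c^\infty$ with $nr_n^2\int\phi_n^2\,dP_n\to1$ such that, uniformly for bounded $h$,*
$$
\big\|\sqrt{dP_{n,hr_n}}-\sqrt{dP_n}\,(1+\tfrac12hr_n\phi_n)\big\|=o(n^{-1/2}).
$$

iii) *The expansion (6) holds with $F=P_n$ and $A_n=r_n$.*

iv) *For each fixed $h$, $\log(dP^n_{n,hr_n}/dP_n^n)\Rightarrow N(-h^2/2,h^2)$ under $P_n^n$.*

*In that case, ii) holds for any $r_n$-admissible $\phi_n\in C_c^\infty$ that attain the supremum $\mathcal I_{r_n}(P_n)$ up to a factor $1-o(1)$. One may take $\Delta_n=r_n\sum_i\phi_n^c(x_i)$, where $\phi_n^c=\phi_n-\int\phi_n\,dP_n$.*

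For fixed $F$, put $M(x)=4\int_{|\xi|\le x}\xi^2\,d\mu$.

**Corollary 3.2.** *For $F\ne\delta_0$, the following are equivalent.*

i) *The scale model is LAN at some rate.*

ii) *$\mathcal I_r(F)$ is slowly varying as $r\downarrow0$.*

iii) *$F$ has a density off zero, and $M$ is slowly varying at infinity.*

*Then $\mathcal I_r(F)\sim M(1/r)$. For large $n$, the equation $nr_n^2\,\mathcal I_{r_n}(F)=1$ has a unique positive solution, and this solution is a norming.*

Thus finite information means that $\mu$ is a probability with finite variance. LAN at some rate means that $\mu$ is a probability in the domain of attraction of the normal law.

The M-estimates that motivate (1) attain the information bound in all these cases. Take $r_n$ from Corollary 3.2 and $\phi_n$ from Theorem 3.1. Let $\tilde S_n$ be the smallest maximizer of the likelihood on the grid $\{e^{jr_n}:j\in\mathbb Z,\ |j|\le n\}$, and set

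$$
S_n=\tilde S_n\exp\Big(r_n^2\sum_{i=1}^n\phi_n^c(x_i/\tilde S_n)\Big).
$$

**Proposition 3.3.** *Suppose the conditions of Corollary 3.2 hold. For every bounded sequence $\theta_n$, under $F_{\theta_n}^n$,*

$$
\sqrt{n\,\mathcal I_{r_n}(F)}\;(\log S_n-\theta_n)\Rightarrow N(0,1).
$$

So $S_n$ is regular and has the optimal limit law in Hájek's convolution theorem.

**Example 3.4.** Let $\gamma>0$ be smooth and square integrable, with $\hat\gamma$ supported in $[-1,1]$. A sum of two suitable translates of the Fejér kernel will do. Put

$$
u(y)=\gamma(y)\Big(1+\sum_{j\ge2}a_j2^{-j}\cos(2^jy)\Big),\qquad\sum_{j\ge2}|a_j|2^{-j}\le\tfrac12.
$$

Multiply $\gamma$ by a constant so that $\int u^2=1$. Let $F$ be the law of $e^Y$, where $Y$ has density $u^2$.

The summands have disjoint spectra. Hence $\mu$ gives mass $\frac12\|\gamma\|_2^2a_j^24^{-j}$ to $\{2^j-1\le|\xi|\le2^j+1\}$. If $L(x)=\sum_{2^j\le x}a_j^2$ is unbounded and slowly varying, then $M\sim2\|\gamma\|_2^2L$. The model is then LAN, with

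$$
\mathcal I_{\rm s1}(F)=\infty,\qquad\mathcal I_r(F)\sim2\|\gamma\|_2^2\,L(1/r).
$$

Every nondecreasing, unbounded, slowly varying $L_0$ occurs up to a constant factor: take $a_j^2=L_0(2^j)-L_0(2^{j-1})$ for large $j$, and $a_j=0$ otherwise.

For $a_j\equiv1$ the rate is $\sqrt{n\log n}$. The series $\sum2^{-j}\cos(2^jy)$ has a finite derivative nowhere (Hardy, 1916). In this case, therefore, the density of $F$ is differentiable at no point of $(0,\infty)$, and yet Proposition 3.3 gives an efficient, asymptotically normal estimate.

## Appendix A. Proofs and Square Roots of Measures

*Proof of Proposition 2.1.* The supremum (3) is over weakly continuous linear functionals of $F$, which gives convexity and lower semicontinuity. The function $\phi=0$ is admissible, and every integrand is at most $4/r^2$. As $r$ decreases, both the admissible class and the integrands increase. Each test function is admissible for small $r$, and its integrand tends uniformly to $Q_\phi$. Hence $\mathcal I_r\uparrow\mathcal I_0$.

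On a manifold, choose compact sets $K_j\uparrow\mathcal X$. Choose continuous, compactly supported $\chi_j^0$ with values in $[0,1]$ and equal to one on $\bigcup_{0\le t\le j}T_tK_j$. Then $\chi_j=j^{-1}\int_0^j\chi_j^0\circ T_t\,dt$ has compact support, equals one on $K_j$, and satisfies $|D\chi_j|\le1/j$. For admissible $\phi$,

$$
Q_{\chi_j\phi}\ge\chi_jQ_\phi-2\|\phi\|_\infty/j,
$$

and $Q_{\chi_j\phi}\to Q_\phi$ boundedly and pointwise. So for large $j$ the denominators in (3) stay bounded away from zero, and the integrals converge. We may thus assume that $\phi$ has compact support.

Put $m_\tau\phi=\tau^{-1}\int_0^\tau\phi\circ T_t\,dt$. As $\tau\downarrow0$, we have $m_\tau\phi\to\phi$ and $Dm_\tau\phi=m_\tau D\phi\to D\phi$ uniformly. For fixed $\tau$, both $m_\tau\phi$ and $Dm_\tau\phi=(\phi\circ T_\tau-\phi)/\tau$ depend continuously on $\phi$ in the supremum norm. Approximate $\phi$ uniformly by functions in $C_c^\infty$, a class that $m_\tau$ preserves. This proves the restriction to $C_c^\infty$.

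For the scale flow, $\mathcal C_{\rm c1}$ lies between $C_c^\infty$ and the class of all test functions, so $\mathcal I_0=\mathcal I_{\rm s1}$. ∎

*Square roots of measures.* The expressions $a\sqrt{d\nu}$, with $\nu$ finite and $a\in L_2(\nu)$, form a real Hilbert space $\mathcal H$. Any countable family of them can be represented in a single $L_2(\nu)$. Taking images under a group element $g$ defines a linear isometry $U_g$, with $U_{gg'}=U_gU_{g'}$.

Along a flow, it follows that $\rho$ is even and positive definite and that $H$ is even and subadditive. The function $\rho$ is measurable because it is the limit of the affinities on an increasing, generating sequence of finite partitions. By (4), for real $c_j$,

$$
\Big|\,\Big\|\sum_jc_j\sqrt{dF_{t_j}}\Big\|^2-\int\Big|\sum_jc_je^{it_j\xi}\Big|^2d\mu\,\Big|\le s\Big(\sum_j|c_j|\Big)^2. \tag{8}
$$

*Proof of Theorem 2.2.* Replace $T_t$ by $T_{rt}$, and let $D$, $F_t$, $\rho$ refer to this new flow. Put $\psi=r\phi/2$. The denominator in (3) becomes $a_\psi=1+D\psi-\psi^2$, and

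$$
r^2\mathcal I_r/4=1-\inf_\psi\int a_\psi^{-1}\,dF,
$$

the infimum being over test functions with $\inf a_\psi>0$. With $k(t)=e^{-|t|}/2$, we show that

$$
\inf_\psi\int a_\psi^{-1}\,dF=\int k(t)\rho(t)\,dt. \tag{9}
$$

Both formulas in (5) follow from this, using $H^2=2-2\rho$, (4), and $\int k(t)e^{ity}dt=(1+y^2)^{-1}$.

**Lower bound in (9).** Fix $\psi$ and $x$, and write $a=a_\psi$. The bounded function $y(t)=\psi(T_tx)$ satisfies $y'>y^2-1$. If $y(0)>1$, it would grow at least linearly as $t\to\infty$. If $y(0)<-1$, it would likewise be unbounded as $t\to-\infty$. Thus

$$
|\psi|\le1. \tag{10}
$$

Let $w(t)=w(t,x)=\exp(-\int_0^t\psi(T_vx)\,dv)$. Then $w-w''=a(T_tx)\,w$, and $w\pm w'\ge0$ by (10). For $\ell>0$,

$$
\int_0^\ell e^{-t}(w-w'')\,dt=\big[-e^{-t}(w+w')\big]_0^\ell\le1-\psi(x),
$$
$$
\int_{-\ell}^0e^{t}(w-w'')\,dt=\big[e^{t}(w-w')\big]_{-\ell}^0\le1+\psi(x).
$$

Therefore the positive functions $q_t(x)=a(T_tx)\,w(t,x)/a(x)$ satisfy

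$$
\int k(t)\,q_t(x)\,dt\le1/a(x).
$$

They also satisfy $q_{-t}(x)=1/q_t(T_{-t}x)$. By the arithmetic–geometric mean inequality,

$$
\int(q_t+q_{-t})\,dF=\int q_t\,dF+\int q_t^{-1}\,dF_{-t}\ge2\rho(t).
$$

Integration against the even kernel $k$ gives $\int a^{-1}dF\ge\int k\rho\,dt$.

**Upper bound in (9).** For $g\ge0$ put $Rg=\int k(t)\,g\circ T_t\,dt$. Suppose first that $g$ is continuous, bounded, and bounded away from zero. Then $w=Rg$ has bounded continuous derivatives $Dw$ and $D^2w$, and $w-D^2w=g$. Hence $\psi=-Dw/w$ is a test function with $a_\psi=g/Rg$. The infimum in (9) is thus at most $\int Rg/g\,dF$.

This bound extends to measurable $g$ that are bounded and bounded away from zero. Indeed, approximate $g$ in $L_1(F+\int k(t)F_t\,dt)$ by continuous $g_j$ with the same bounds. Then $g_j\to g$ and $Rg_j\to Rg$ in $L_1(F)$.

Fix $0<\eta<1$ and define the almost invariant probability $m=\int\eta k(\eta t)F_t\,dt$. Its images $m_t$ under the flow satisfy

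$$
m_t\ge e^{-\eta|t|}m,\qquad\text{and}\qquad\int k(t)F_t\,dt\le m/\eta. \tag{11}
$$

By Lebesgue decomposition, there are an $m$-null set $N$ and a finite function $p\ge0$, zero on $N$, with $dF=p\,dm$ off $N$. Put $g=\sqrt p+\eta$. By (11), $Rg\in L_1(F)$ and $R1_N=0$ a.e. $F$.

For $j\ge1$, let $g_j=\min(g,j)$ off $N$ and $g_j=j$ on $N$. Then $Rg_j/g_j\le Rg/g_j\le Rg/\eta$ a.e. $F$. Dominated convergence yields

$$
\limsup_j\int\frac{Rg_j}{g_j}\,dF\le\int_{N^c}\frac{Rg}{g}\,dF\le\int\sqrt p\,Rg\,dm
\le\eta+\int k(t)\int\sqrt{p\cdot p\circ T_t}\,dm\,dt.
$$

We have $F\ge p\,m$ and, by (11), $F_{-t}\ge e^{-\eta|t|}(p\circ T_t)\,m$. So the inner integral is at most $e^{\eta|t|/2}\rho(t)$. Letting $\eta\downarrow0$ proves (9).

**The scale flow.** Return to the original time parameter, and let $\nu$ be the singular part of $F$ off zero. Then

$$
\rho(t)=F(\{0\})+\sum_\pm\int u_\pm(y)\,u_\pm(y-t)\,dy+\int\sqrt{d\nu\,d\nu_t}.
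$$

Let $N\subset\mathbb R\setminus\{0\}$ be a Lebesgue null set carrying $\nu$. Fubini's theorem gives $\int\nu_t(N)\,dt=0$, so the last term vanishes for almost every $t$. Plancherel's theorem and uniqueness in (4) identify $\mu$, and give $s=\nu(\mathbb R)$. ∎

*Proof of Corollary 2.3.* a) The limit follows from (5) by dominated convergence. The left inequality follows from (5) and $H(rt)\le(1+t)\sup_{|v|\le r}H(v)$. For the right one, use

$$
H^2(t)\le\int\min(t^2\xi^2,4)\,d\mu+4s,\qquad\min(y^2,4)\le\frac{5y^2}{1+y^2}.
$$

b) Integrate (5), using $\int_0^\infty v^{1-2\alpha}(1+v^2)^{-1}dv=\pi/(2\sin\pi\alpha)$.

c) Let $r\downarrow0$ in (5).

To recover the formulation in Section 1, note that $u_\pm^2(y)=|x|f(x)$ at $x=\pm e^y$. If $u_\pm\in W^{1,2}$, then $u_\pm^2$ has an integrable derivative and vanishes at infinity. Hence $xf(x)$ is absolutely continuous on $\mathbb R$, and $[xf]'/f=2u_\pm'/u_\pm$ where $f>0$. The two values for $\mathcal I_0$ agree because $u_\pm'=0$ a.e. on $\{u_\pm=0\}$. Conversely, the conditions in Section 1 bound the derivatives of $(u_\pm^2+\varepsilon)^{1/2}$ in $L_2$, uniformly in $\varepsilon>0$. So $u_\pm\in W^{1,2}$. ∎

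For the remaining proofs, put

$$
b(t)=\sqrt{dF_t}-\sqrt{dF},\qquad J(r)=\frac{r^2}4\,\mathcal I_r,\qquad E(r)=J(r)-\frac{J(2r)}4=\frac{r^2}4(\mathcal I_r-\mathcal I_{2r}).
$$

The next lemma shows that $E$ controls the nonlinearity of $b$.

**Lemma A.1.** *For every $K$ there is a constant $C_K$, independent of the flow, of $F$ and of $r>0$, such that each of*

$$
s,\qquad|H^2(r)-J(r)|,\qquad|r^2M(1/r)/4-J(r)|,\qquad\sup_{|h|\le K}\|b(hr)-hb(r)\|^2
$$

*is at most $C_KE(r)$.*

*Proof.* With $y=r\xi$, formula (5) gives

$$
E(r)=\frac34s+\int\frac{3y^4}{(1+y^2)(1+4y^2)}\,d\mu\ge\frac3{10}\Big(s+\int\min(y^4,1)\,d\mu\Big).
$$

For $|h|\le K$, each of

$$
\Big||e^{iy}-1|^2-\frac{y^2}{1+y^2}\Big|,\qquad\Big|y^21_{\{|y|\le1\}}-\frac{y^2}{1+y^2}\Big|,\qquad|e^{ihy}-1-h(e^{iy}-1)|^2
$$

is at most $\min(y^4,1)$ times a constant depending only on $K$. Now apply (5) and (8). ∎

**Lemma A.2.** *Let $P_n$ and $P_{n,h}$, $h\in\mathbb R^d$, be probabilities.*

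a) *Suppose that $v_n\in\mathcal H^d$ satisfy $4\langle v_{ni},v_{nj}\rangle\to\delta_{ij}$ and, uniformly for bounded $h$,*
$$
\sqrt n\,(\sqrt{dP_{n,h}}-\sqrt{dP_n})=h^\top v_n+o(1).
$$
*Then there are $\Lambda_n\in L_2(P_n)^d$ with $v_n=\frac12\Lambda_n\sqrt{dP_n}+o(1)$. For any such $\Lambda_n$, the log-likelihoods $\log(dP_{n,h_n}^n/dP_n^n)$ have the expansion (6), with $\Delta_n=n^{-1/2}\sum_i(\Lambda_n(x_i)-\int\Lambda_n\,dP_n)$.*

b) *If $\log(dP_{n,h_n}^n/dP_n^n)\Rightarrow N(-|h|^2/2,|h|^2)$ under $P_n^n$, then $n\|\sqrt{dP_{n,h_n}}-\sqrt{dP_n}\|^2\to|h|^2/4$.*

*Proof.* a) Write $u=\sqrt{dP_n}$, and fix $j$ and $K>0$. Positivity of $\sqrt{dP_{n,\pm Ke_j}}$ gives

$$
K|v_{nj}|\le\sqrt n\,u+\epsilon_n,\qquad\|\epsilon_n\|\to0.
$$

On the set $\{K|v_{nj}|>2\sqrt n\,u\}$ we therefore have $|v_{nj}|\le2\epsilon_n/K$. This has two consequences. The part of $v_n$ on $\{u=0\}$ tends to zero. Also, $\Lambda_n=2v_n/u$, defined on $\{u>0\}$, satisfies the Lindeberg condition

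$$
\int_{|\Lambda_n|>\varepsilon\sqrt n}|\Lambda_n|^2\,dP_n\to0\qquad(\varepsilon>0).
$$

This condition is unaffected by changes that tend to zero in $L_2(P_n)$.

For $\beta=\sqrt{dP_{n,h}}-u$ we have $\langle\beta,u\rangle=-\|\beta\|^2/2$. Hence $\int\Lambda_n\,dP_n\to0$, and $\Delta_n\Rightarrow N(0,I_d)$.

Let $h_n\to h$ and $W=\sqrt{dP_{n,h_n}/dP_n}-1$. Then $\sqrt n\,W=h^\top\Lambda_n/2+o(1)$ in $L_2(P_n)$, and $n\int W\,dP_n\to-|h|^2/8$. Together with the Lindeberg condition, this gives, in probability,

$$
2\sum_iW(x_i)-h^\top\Delta_n\to-\frac{|h|^2}4,\qquad\sum_iW^2(x_i)\to\frac{|h|^2}4,\qquad\max_i|W(x_i)|\to0.
$$

Taylor expansion of $2\sum_i\log(1+W(x_i))$ proves (6).

b) The square roots of the likelihood ratios are bounded in $L_2(P_n^n)$. Their expectations therefore converge to $e^{-|h|^2/8}$. These expectations equal $(1-\frac12\|\sqrt{dP_{n,h_n}}-\sqrt{dP_n}\|^2)^n$. ∎

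*Proof of Theorem 2.4.* Define $b(X)$, $J(X)$ and $E(X)$ from the flow $\exp(tX)$ at time one. By (5),

$$
J(X)=\tfrac12\int_0^\infty H^2(tX)\,e^{-t}\,dt,\qquad J(rX)=\tfrac14r^2\,\mathcal I_r(F;X). \tag{12}
$$

Thus ii) says that $J(X)>0$ for small $X\ne0$, and $E(X)=o(J(X))$ as $X\to0$.

**ii) ⇒ iii).** Lemma A.1 gives $H^2(X)\sim J(X)$, and $J(2X)/J(X)\to4$.

**iii) ⇒ ii).** Fix $0<\alpha<1$. There is $\varepsilon>0$ such that $H(2X)\ge2^\alpha H(X)>0$ for $0<|X|\le\varepsilon$. Double $X$ until it leaves this ball. Since $H\le\sqrt2$, we obtain $H(X)\le\sqrt2\,(|X|/\varepsilon)^\alpha$.

In particular, $g\mapsto U_g\sqrt{dF}$ is continuous at the identity, hence everywhere. So $H$ is continuous and has a positive minimum on $\{\varepsilon/2\le|X|\le\varepsilon\}$. Apply $H(jX)\le jH(X)$ with $j=\lfloor\varepsilon/|X|\rfloor$. Altogether, for some $c,C>0$,

$$
c|X|\le H(X)\le C|X|^\alpha\qquad(|X|\le\varepsilon). \tag{13}
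$$

By (12), it follows that $J(X)\ge c'|X|^2$ near zero, with $c'>0$.

Given $\eta>0$, choose $\varepsilon'>0$ such that $4H^2(Y)-H^2(2Y)\le\eta H^2(Y)$ for $|Y|\le\varepsilon'$. Then (12) gives

$$
0\le4E(X)\le\eta J(X)+4e^{-\varepsilon'/|X|}.
$$

Hence $E(X)=o(J(X))$.

**ii) and iii) ⇒ i).** We first show that $b$ is asymptotically linear. The constants in Lemma A.1 do not depend on the flow, so for each $K$,

$$
\sup_{|t|\le K}\|b(tX)-tb(X)\|=o(H(X))\qquad(X\to0). \tag{14}
$$

Let $X,Y\to0$ and put $\omega=H(X)+H(Y)$. By smoothness of group multiplication,

$$
\exp(X\pm Y)=\exp(X)\exp(\pm Y)\exp(Z_\pm),\qquad|Z_\pm|=O\big((|X|+|Y|)^2\big).
$$

Both bounds in (13), with $\alpha=3/4$, give $H(Z_\pm)=O(\omega^{3/2})$. This is what makes noncommutativity negligible. It yields

$$
b(X\pm Y)=b(X)+U_{\exp X}\,b(\pm Y)+o(\omega),
$$

and in particular $H(X\pm Y)=O(\omega)$. Add these two relations and use (14) with $t=-1$:

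$$
b(X+Y)+b(X-Y)=2b(X)+o(\omega).
$$

Now exchange $X$ and $Y$ and add again. Since $b(X-Y)+b(Y-X)=o(\omega)$ by (14), we obtain

$$
b(X+Y)=b(X)+b(Y)+o(\omega).
$$

By induction and (14), as $X_1,\dots,X_d\to0$,

$$
b\Big(\sum_jh_jX_j\Big)=\sum_jh_j\,b(X_j)+o\Big(\sum_jH(X_j)\Big),\quad\text{uniformly for bounded }h. \tag{15}
$$

We construct the norming by Auerbach's maximal determinant argument. By (13), the set $K_n=\{|X|\le\varepsilon:H(X)\le n^{-1/2}\}$ is a compact neighbourhood of zero whose diameter tends to zero. Let $B_n$ maximize $|\det|$ among matrices with columns in $K_n$. Then $B_n$ is invertible, $B_n\to0$, and Cramer's rule gives $K_n\subset B_n[-1,1]^d$.

Define $V_n:\mathbb R^d\to\mathcal H$ by $V_nh=\sqrt n\sum_jh_j\,b(B_ne_j)$. Then $\|V_n\|\le\sqrt d$. By (15), $\sqrt n\,b(B_nh)=V_nh+o(1)$ uniformly for bounded $h$.

If $\max_j|h_j|=2$, then $B_nh\notin K_n$, while $|B_nh|\le\varepsilon$ for large $n$. Hence $\|V_nh\|\ge1-o(1)$, uniformly in such $h$. So $\Gamma_n=4V_n^*V_n$ and its inverse are eventually bounded. Lemma A.2 a) now applies with $A_n=B_n\Gamma_n^{-1/2}$ and $v_{nj}=V_n\Gamma_n^{-1/2}e_j$.

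**i) ⇒ iii).** By Lemma A.2 b),

$$
\sqrt n\,H(A_nh)\to|h|/2\quad\text{uniformly for bounded }h. \tag{16}
$$

We claim that $\|A_{n+1}^{-1}A_n\|\le2$ for large $n$. Otherwise, along a subsequence, $A_nh_n=A_{n+1}h_n'$ with $|h_n|\le1$ and $|h_n'|=2$. This contradicts (16).

For $X\ne0$, let $n(X)$ be the first $n$ with $|A_n^{-1}X|\ge1$. It exists because $A_n\to0$, and it tends to infinity as $X\to0$. By the claim, $h=A_{n(X)}^{-1}X$ satisfies $1\le|h|\le2$ for small $X$. Applying (16) at $h$ and $2h$ gives iii).

**The normings.** Since $H^2(X)\sim J(X)$, condition (7) is equivalent to $nH^2(A_nh)\to|h|^2/4$ for all $h$. It is necessary by (16).

If it holds, the vectors $v_{nj}=\sqrt n\,b(A_ne_j)$ are bounded. Then (15) gives $\sqrt n\,b(A_nh)=h^\top v_n+o(1)$ uniformly for bounded $h$, and polarization gives $4\langle v_{ni},v_{nj}\rangle\to\delta_{ij}$. So Lemma A.2 a) applies.

The bounds on $\|A_n\|$ and $\|A_n^{-1}\|$ follow from (13) and (16), since $\alpha<1$ is arbitrary. ∎

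*Proof of Theorem 3.1.* For the $n$th model, use the flow $T_{r_nt}$ and write $F=P_n$, suppressing $n$. Condition i) then reads $nJ(1)\to1/4$ and $nE(1)\to0$.

**i) ⇒ ii).** Put $v=\sqrt n\,b(1)$. By Lemma A.1,

$$
\|v\|^2\to\tfrac14,\qquad\sqrt n\,b(t)=tv+o(1)\quad\text{uniformly for bounded }t. \tag{17}
$$

Let $\phi_n$ be near-maximizers as in the statement; they exist by Proposition 2.1. Put

$$
\psi=r_n\phi_n/2,\qquad q=D\psi-\psi^2,\qquad z=\sqrt n\,\psi\sqrt{dF}.
$$

It suffices to show that $\|z-v\|\to0$. Near-maximality and (2) give, for every $t$,

$$
\tfrac14+o(1)=n\int\frac q{1+q}\,dF\le n\int(D\psi-\psi^2)\,dF_t+nH^2(t). \tag{18}
$$

Fix $0<\tau<1$. By (17), $\sqrt n\,H(t)\le\tau$ on $[0,\tau]$ for large $n$. Since $|\psi|\le1$ by (10), we have on this interval

$$
n\int\psi^2\,dF_t\ge(\|z\|-\tau)_+^2\ge\|z\|^2-2\tau\|z\|.
$$

For the same reason,

$$
\frac n\tau\int_0^\tau\!\!\int D\psi\,dF_t\,dt=\frac n\tau\int\psi\,d(F_\tau-F)\le2\big\langle z,\sqrt n\,b(\tau)/\tau\big\rangle+\tau.
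$$

Average (18) over $[0,\tau]$ and use (17). This gives

$$
\|z-v\|^2\le\tau+\tau^2+(2\tau+o(1))\|z\|+o(1).
$$

One fixed value of $\tau$ shows that $\|z\|$ is bounded. Letting $n\to\infty$ and then $\tau\downarrow0$ proves the claim.

**ii) ⇒ iii) ⇒ iv).** Apply Lemma A.2 a) with $\Lambda_n=\sqrt n\,r_n\phi_n$. This also gives the stated $\Delta_n$. The second implication is immediate.

**iv) ⇒ i).** The functions $\ell_n(t)=\sqrt n\,H(t)$ are measurable, even and subadditive. By Lemma A.2 b), they converge pointwise to $|t|/2$.

For large $n$, the set $\{t\in[0,1]:\ell_n(t)\le1\}$ has measure greater than $3/4$. It therefore meets its translate by any $t\in[0,1/2]$. Hence $\ell_n\le2$ on $[0,1/2]$, and $\ell_n(t)\le2+4|t|$ everywhere. Dominated convergence in (5) gives $nJ(1)\to1/4$ and $nJ(2)\to1$, which is i). ∎

*Proof of Corollary 3.2.* Since $\mathcal I_r$ is positive and monotone, slow variation is equivalent to $\mathcal I_{2r}/\mathcal I_r\to1$. So i) ⇔ ii) by Theorem 2.4.

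Under ii), Lemma A.1 and $J\le1$ give $s=0$ and $M(1/r)\sim\mathcal I_r$. This proves iii).

Under iii), formula (5) and Fubini's theorem give

$$
\frac{\mathcal I_r}{M(1/r)}=\int_0^\infty\frac{M(v/r)}{M(1/r)}\,\frac{2v}{(1+v^2)^2}\,dv.
$$

The ratio under the integral tends to one. For small $r$ it is at most $1+2v$, because $M$ is nondecreasing and $M(2x)\le2M(x)$ for large $x$. Dominated convergence gives ii).

Finally, when $s=0$, formula (5) shows that $r^2\mathcal I_r$ increases strictly and continuously from zero. So $r_n$ exists uniquely for large $n$ and tends to zero. It is a norming by Theorem 3.1. ∎

*Proof of Proposition 3.3.* Choose $\varepsilon>0$ such that $J(2r)\ge2J(r)$ and $H^2(r)\ge J(r)/2$ for $0<r\le\varepsilon$. Since $J$ is increasing and $J(r_n)=1/(4n)$, we have $nH^2(jr_n)\ge|j|/16$ for integers $j$ with $|j|r_n\le\varepsilon$.

On $|t|\ge\varepsilon$, the function $H^2(t)=2\int(1-\cos t\xi)\,d\mu$ is continuous and positive. By the Riemann–Lebesgue lemma it tends to $2F(\mathbb R\setminus\{0\})>0$ at infinity. Hence, for some $c>0$ and all large $n$,

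$$
nH^2(jr_n)\ge c|j|\qquad(|j|\le2n).
$$

By Theorem 2.4, $nr_n\to\infty$. So for large $n$ there is a point $\theta_n'$ of the logarithmic grid within $r_n$ of $\theta_n$. Under $\theta_n'$, consider the event that the likelihood at another grid point $\theta_n'+jr_n$ is at least that at $\theta_n'$. By Markov's inequality for the root likelihood ratio, its probability is at most

$$
\rho(jr_n)^n\le e^{-c|j|/2}.
$$

These bounds are summable. Thus $\hat h_n=(\log\tilde S_n-\theta_n)/r_n$ is tight under $\theta_n'$. It is also tight under $\theta_n$, because LAN and invariance imply mutual contiguity.

Put $\Delta_n(\theta)=r_n\sum_i\phi_n^c(e^{-\theta}x_i)$, and let $h_n$ be bounded and deterministic. Expand the log-likelihood ratio of $\theta_n+(h_n+1)r_n$ against $\theta_n+h_nr_n$ in two ways: by LAN at $\theta_n+h_nr_n$, and by LAN at $\theta_n$. By contiguity, comparison of the two expansions gives

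$$
\Delta_n(\theta_n+h_nr_n)=\Delta_n(\theta_n)-h_n+o_P(1).
$$

With probability arbitrarily close to one, $\hat h_n$ takes one of a bounded number of bounded deterministic values. We may therefore substitute it for $h_n$, and obtain

$$
\frac{\log S_n-\theta_n}{r_n}=\hat h_n+\Delta_n(\theta_n+\hat h_nr_n)=\Delta_n(\theta_n)+o_P(1)\Rightarrow N(0,1).
$$

Since $r_n^{-2}=n\,\mathcal I_{r_n}(F)$, this is the assertion. ∎
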